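# Identification and Optimal Estimation for Multistate Models With Unspecified Reporting Delays and Event Adjudication

Claude

*Autonomous unpublished manuscript*

**Abstract.** When recent claim counts move, an insurer must decide whether the incidence has changed or only the speed at which claims are reported and confirmed. Existing corrections settle this through a model for the delays. We determine when multistate data settle it without one. We assume that events are confirmed in order of occurrence, that past confirmations do not alter the hazards, and that certain transitions, such as death, are *prompt*, meaning confirmed when they occur. The other delays may depend on calendar time and the whole history, and may be infinite. Under a positivity condition, the hazards are nonparametrically identified if and only if a prompt transition can be reached after every delayed one.

For semi-Markov hazards that are Lipschitz in duration, we construct an estimator of the expected incurred claims and prove that its rate $n^{-2/(D+a+3)}+n^{-1/(D+1)}$ is minimax optimal. Here $D$ is the largest number of steps needed to complete a prompt transition after a delayed one, and unprompted confirmation within a short time $u$ has probability of order $u^a$. In the usual disability model $D=1$, and the rate is $n^{-2/5}$ when $a=1$.

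## 1. Introduction

A disability insurer is liable for events that it has not yet heard of, and for events that it has heard of but not yet accepted. Its reserves therefore depend on a correction for reporting delays and incomplete adjudication. The correction is largest for the most recent period, which is also where new trends appear.

Buchardt, Furrer and Sandqvist (2023), henceforth BFS, developed such a correction for general multistate models. In their application it raises the calendar-time coefficient of the disability hazard from 0.098 to 0.304. This rests on a Weibull delay model with no calendar-time effect. Yet claims handling and public benefit rules change, sometimes abruptly (Furrer and Sandqvist, 2025), and faster reporting can look like rising incidence. We ask whether the data can tell the two apart, and how accurately.

### 1.1. Relevant literature

For a single event the answer is negative. Even with a stationary delay distribution, right-truncated data determine the incidence only up to a constant (Lagakos, Barraj and De Gruttola, 1988; Kalbfleisch and Lawless, 1989). Calendar effects on reporting are handled through regression models, as in Crevecoeur, Antonio and Verbelen (2019). Hu and Tsiatis (1996) and van der Laan and Hubbard (1998) use recorded times at which a subject is known to be event-free. Claims data seldom contain such times.

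BFS introduced monotone reporting for multistate models and obtained asymptotically normal estimators from parametric models for events, delays and adjudication. Sandqvist (2023) derived the corresponding reserves. Shikuri and Fujisawa (2025) raise the question of joint identifiability and treat a parametric single-event model under an identifiability assumption.

The idea that a later event exposes earlier hidden ones is not new. Cancer registries estimate their completeness using cases found at death (Bullard et al., 2000). Back-calculation infers infections from later diagnoses through a progression model (Brookmeyer and Gail, 1988; van Sighem et al., 2015). Our identification formula is an event history version of two-list capture–recapture with covariates (Sekar and Deming, 1949; Das, Kennedy and Jewell, 2021). We know of no earlier work that characterizes the identified multistate models or finds the optimal rate at the time of analysis.

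### 1.2. Model considerations

BFS use monotone reporting to make their likelihood tractable. We use it as a source of information, since it implies that a prompt transition reveals everything that preceded it.

We drop the models for delay and adjudication. In exchange, we assume that past confirmations carry no information on future events beyond the true history. This condition plays the role of independent censoring, and the main method of BFS does not require it. To isolate the effect of delays, we follow all subjects over a common window.

### 1.3. Our contribution

Theorem 1 gives a necessary and sufficient condition for identification with arbitrary history dependence in the hazards. The condition can be read from the transition diagram. When it fails, identification fails at every distribution in the model.

Theorem 2 gives the minimax rate for semi-Markov models, without logarithmic factors. It covers diagrams with cycles and arbitrarily long runs of unconfirmed events. Neither the hazards nor the confirmation mechanism need be continuous in calendar time. Proposition 1 adds a tuning-free, asymptotically normal estimator for Markov models.

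Section 2 treats an example and Section 3 specifies the model. Sections 4–6 concern identification, estimation and rates. The proofs are in Sections A–D of the Supplementary material.

## 2. Motivating Insurance Application

Consider the states active (1), disabled (2), reactivated (3) and dead (4). Suppose first that only the transition from 1 to 2 is delayed. Let $\varphi(s)$ be the density of disability onset, and let $\eta$ be the time of analysis. A spell starting at $s$ ends by time $\eta$ with probability
$$p(s)=1-\exp\Big[-\int_s^\eta\{\mu_{23}(t,s)+\mu_{24}(t,s)\}\,dt\Big].$$
Confirmed claimants form a left-truncated sample from state 2, so they identify $p(s)$. All spells that have ended are known, and their onsets have density $\varphi(s)p(s)$. Division gives $\varphi(s)$, whatever the delay distribution.

Now let reactivations be subject to adjudication too, as in BFS. A confirmed claimant may then have left state 2 without this being known, so the risk set used above is unobserved. Moreover, $p(s)$ tends to zero as $s$ approaches $\eta$, and so does the chance of confirmation. The division is thus least stable for the claims of greatest interest. The general results address both difficulties.

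## 3. Model Specification

Let $\mathcal E$ be the set of permitted transitions between states $1,\dots,J$. Each is labeled *prompt* or *delayed*, and at least one is delayed. The initial state $Y_0$ has a fixed distribution $\pi$, from whose support every state can be reached.

The true events in $(0,\eta]$ are $(T_m,Y_m)_{m\ge1}$, with jump times $T_m$ and new states $Y_m$. Put $T_0=0$ and $\mathbf J_m=(Y_0,T_1,Y_1,\dots,T_m,Y_m)$. Let $N(t)$ count the events up to time $t$, and write $\mathbf J(t)=\mathbf J_{N(t)}$.

Let $R_m\in[T_m,\infty]$ be the time at which event $m$ has been both reported and confirmed. Put $M(t)=\#\{m\ge1:R_m\le t\}$, and call event $m$ *pending* at $t$ if $T_m\le t<R_m$. We observe $n$ independent copies of
$$\mathbf Z=\{Y_0,(T_m,Y_m,R_m)_{1\le m\le M(\eta)}\}.$$
Rejected and undecided reports are not used. Let $\mathcal G_t$ be generated by $Y_0$ and the events and confirmations up to time $t$.

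**Assumption 1.** We have $R_m\le R_{m+1}$, and $R_m=T_m$ if event $m$ is prompt.

The ordering follows from Assumptions 1 and 3 of BFS. Let $L$ be the time of the last prompt transition in $(0,\eta]$, with $L=0$ if there is none. Then $L$ and everything that happens up to time $L$ are observed.

**Assumption 2.** There are hazards $\mu_{jk}\{t;\mathbf J(t-)\}$, $(j,k)\in\mathcal E$, bounded away from zero and infinity, such that for every $t$, given $\mathcal G_t$, the later events follow these hazards starting from $\mathbf J(t)$.

This conditions only on confirmations that have already happened, so a death may bring a confirmation forward. In this it differs from the independence condition in Section C of the supplement of BFS, which conditions on entire delays.

**Assumption 3.** For every $m$ and almost every $\mathbf J_m$ ending in a delayed transition, $\mathbb P\{M(t)=m\mid\mathbf J_m\}>0$ for $t\in(T_m,\eta)$, and
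$$\lim_{t\downarrow T_m}\mathbb P\{N(t)>m\mid\mathbf J_m,\,M(t)=m\}=0 .$$

Thus quick confirmation is possible, and a quickly confirmed event is unlikely to have a hidden successor already.

Let $\mathcal S$ be the set of states that can be entered by a delayed transition. Let $d(k)$ be the least number of transitions in a path that starts in $k$ and ends with a prompt transition, with $d(k)=\infty$ if there is no such path. Define
$$D=\max_{k\in\mathcal S}d(k).$$
If death is prompt and possible from every other state, then $D=1$.

Our estimands are
$$\theta_f=\mathbb E\sum_{m=1}^{N(\eta)}f(\mathbf J_m)$$
for bounded measurable $f$. They include expected numbers of transitions and of covered claims. Taking $f(\mathbf J_m)=\Phi(\mathbf J_m)-\Phi(\mathbf J_{m-1})$ gives, up to a known constant, the mean of any bounded function $\Phi$ of the history.

The rate theorem uses a smaller model, in which time is scaled so that $\eta=1$. Fix $a\ge1$ and $\Lambda>1$.

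**Assumption 4.**

(i) The hazards have the form $\mu_{jk}(t,s)$, where $s$ is the time of entry into the current state. They lie in $[\Lambda^{-1},\Lambda]$ and are $\Lambda$-Lipschitz in $s$.

(ii) Given the entire event history, $M$ jumps to $N(t)$ at each prompt transition. Its other jumps, called *unprompted*, go to $m\in\{M(t-)+1,\dots,N(t-)\}$ with intensity $\omega_m(t)$. This is any measurable function of $t$ and the earlier events and confirmations such that $\omega_m(t)\le\Lambda(t-T_m)^{a-1}$, and $\omega_m(t)\ge\Lambda^{-1}(t-T_m)^{a-1}$ when $m$ is the only pending event.

(iii) No state in $\mathcal S$ can be entered by a prompt transition, and each can be entered in one step from the support of $\pi$.

Let $\mathcal P$ be the class of these distributions, for fixed $\mathcal E$, labels, $\pi$, $a$ and $\Lambda$. Reporting at a rate bounded above and below corresponds to $a=1$. Adding a decision at such a rate corresponds to $a=2$.

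A state that is entered in both ways can be split into two copies, which leaves $D$ unchanged and enlarges the class. The second half of (iii) keeps risk sets from vanishing at time zero. Members of $\mathcal P$ satisfy Assumptions 1–3. For the last of these, note that given $\mathbf J_m$ the events $\{M(t)=m=N(t)\}$ and $\{M(t)=m<N(t)\}$ have probabilities at least $c(\mathbf J_m)(t-T_m)^a$ and at most $C(t-T_m)^{a+1}$, respectively, with $c(\mathbf J_m)>0$.

## 4. Identification

A quantity is *identified* if it takes the same value under any two distributions that satisfy Assumptions 1–3 and give the same distribution of $\mathbf Z$. Let $p(\mathbf J_m)=\mathbb P(L\ge T_m\mid\mathbf J_m)$. This equals one if event $m$ is prompt.

**Theorem 1.** *Suppose Assumptions 1–3 hold.*

*(i) Inversion: For almost every $\mathbf J_m$ ending in a delayed transition,*
$$p(\mathbf J_m)=\lim_{t\downarrow T_m}\mathbb P\{L>t\mid\mathbf J_m,\,M(t)=m\},\tag{1}$$
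*and $p(\mathbf J_m)>0$ if and only if $d(Y_m)<\infty$. If $f$ vanishes wherever $p$ does, then $\theta_f$ is identified by*
$$\theta_f=\mathbb E\sum_{m=1}^{N(L)}f(\mathbf J_m)/p(\mathbf J_m).\tag{2}$$

*(ii) Sufficiency: If $D<\infty$, the hazards on $[0,\eta]$ are identified up to null sets. The joint distribution of events and confirmations on $[0,\eta)$ is also identified.*

*(iii) Necessity: Let $(j,k)$ be delayed with $d(k)=\infty$. Then there is another distribution satisfying Assumptions 1–3, with the same distribution of $\mathbf Z$, under which the expected number of $(j,k)$ transitions in $(0,t]$ is strictly larger for every $t\in(0,\eta]$.*

When $D<\infty$, the trend in incidence and the trend in confirmation speed are therefore identified separately. Events that will never be confirmed are included. The classical single-event problem has $D=\infty$.

## 5. Estimation

### 5.1. General considerations

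Let $D<\infty$ and $\eta=1$, and write $\mathbb P_n$ for sample means. Formula (1) uses only the quickest confirmations. To use more of the data, we weight the subjects whose histories have been revealed so that they reproduce the confirmed counts of the whole sample.

Put $u_l=2^{-l}$ and $t_l=1-u_l$. *Block* $l\ge1$ is the interval $(t_{l-1},t_l]$, of length $u_l$, and its *review date* is $t_{l+1}$. Let
$$b=n^{-1/(D+a+3)}.$$
Call block $l$ *early* if $u_l\ge b$, and *late* if $n^{-1/(D+1)}\le u_l<b$. Divide each early block into $\lceil(u_l/b)^{9/4}\rceil$ equal bins. Every other block is a single bin.

A *cell* $\alpha$ consists of a state in $\mathcal S$ and a bin. An event lies in $\alpha$ if it enters that state during that bin. Write $h_\alpha$ and $s_\alpha$ for the length and right endpoint of the bin. Write $u_\alpha$ and $t_\alpha$ for the length and review date of its block.

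A delayed event is *isolated* if no further event occurs up to its review date. For each event $m$, let $m^*$ be the first index at least $m$ whose event is prompt or isolated. It exists because the last event is one or the other. We say that $m$ is *attached* to the cell $\beta$ if event $m^*$ lies in $\beta$. Define
$$F_0=\sum_{m:\ m^*\text{ prompt}}f(\mathbf J_m),\qquad F_\beta=\sum_{m\text{ attached to }\beta}f(\mathbf J_m),\qquad\Delta_\beta=1\{L>t_\beta\},$$
$$Q_{\alpha\beta}=\#\{m\text{ in }\alpha,\text{ attached to }\beta:\ R_m\le t_\alpha\},\qquad Q_\alpha=\sum_\beta Q_{\alpha\beta}.$$
Then $\theta_f=\mathbb EF_0+\sum_\beta\mathbb EF_\beta$.

The history up to time $L$ determines $F_0$, $\Delta_\beta F_\beta$ and $\Delta_\beta Q_{\alpha\beta}$. It also determines whether $m^*$ is prompt. Hence $Q_\alpha$, which counts only confirmed events, is observed as well.

### 5.2. Estimation of the weights

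The weights of the early cells solve the square linear system
$$\sum_{\beta\text{ early}}\hat\gamma_\beta\,\mathbb P_n(\Delta_\beta Q_{\alpha\beta})=\mathbb P_nQ_\alpha\qquad(\alpha\text{ early}).\tag{3}$$
The system is block triangular and can be solved backwards in time.

Late cells contain too few confirmations, so they borrow from earlier entrants. For a late cell $\beta$ with state $k$, put $w_\beta=(nu_\beta^D)^{-1/(a+3)}$ and
$$G_\beta=1\{Y_{M(t_\beta)}=k,\ T_{M(t_\beta)}>t_\beta-w_\beta\},\qquad G'_\beta=G_\beta\Delta_\beta1\{N(t_\beta)=M(t_\beta)\}.$$
Both are observed, and we set $\hat\gamma_\beta=\mathbb P_nG_\beta/\mathbb P_nG'_\beta$.

### 5.3. Estimation of $\theta_f$

The estimator is
$$\hat\theta_f=\mathbb P_nF_0+\sum_{\beta\text{ early or late}}\hat\gamma_\beta\,\mathbb P_n(\Delta_\beta F_\beta).$$
It is set to zero if (3) is singular or a denominator vanishes. The same weights serve every $f$, and no delay distribution is fitted.

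## 6. Asymptotic Properties

**Theorem 2.** *Let $D<\infty$ and $r_n=n^{-2/(D+a+3)}+n^{-1/(D+1)}$.*

*(i) Upper bound:*
$$\lim_{x\to\infty}\ \limsup_{n\to\infty}\ \sup_{\mathbb P\in\mathcal P}\ \sup_{|f|\le1}\ \mathbb P\big(|\hat\theta_f-\theta_f|>xr_n\big)=0 .$$

*(ii) Lower bound: Let $k\in\mathcal S$ have $d(k)=D$, and let $\theta$ be the expected number of entries into $k$. There is $c>0$ such that, for all large $n$, every estimator $\tilde\theta$ satisfies*
$$\sup_{\mathbb P\in\mathcal P}\mathbb P\big(|\tilde\theta-\theta|\ge cr_n\big)\ge1/4 .$$

To interpret the rate, consider entries into $k$ during the last $\varepsilon$ units of time. About $n\varepsilon^{D+1}$ of them are revealed by a prompt transition. When this number is bounded, an error of order $\varepsilon$ goes undetected, which gives the second term.

About $n\varepsilon^{D+1+a}$ entries are first confirmed and then followed by a prompt transition. These must detect a relative change in the weights, which the Lipschitz condition limits to order $\varepsilon$. They fail to do so when $n\varepsilon^{D+a+3}$ is bounded, and the resulting error is of order $\varepsilon^2$. This gives the first term, which dominates when $D\le a+1$. It resembles the rates for regression with a vanishing design density (Gaïffas, 2005).

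**Remark 1.** The realized number of entries per subject differs from $\theta$ by $O_P(n^{-1/2})=o_P(r_n)$. Hence $r_n$ is also the optimal rate for predicting the number of incurred but unconfirmed entries per subject in the observed portfolio.

For Markov models and a fixed horizon $\tau<\eta$, finitely many weights suffice. Let $j,k$ range over the nonabsorbing states, and solve
$$\sum_k\hat\gamma_k\,\mathbb P_n\{Y_{M(\tau)}=j,\ Y_{N(\tau)}=k,\ L>\tau\}=\mathbb P_n\{Y_{M(\tau)}=j\}.\tag{4}$$
Give weight one to subjects absorbed by time $\tau$, and weight $\hat\gamma_{Y_{N(\tau)}}1\{L>\tau\}$ to the others. Call this weight $\hat W$.

**Proposition 1.** *Suppose that Assumptions 1 and 2 hold with Markov hazards, that $D<\infty$, and that the delayed transitions form no cycle. Suppose also that $\mathbb P\{Y_{N(\tau)}=k,\ M(\tau)=N(\tau)\}>0$ for each nonabsorbing $k$. Then for bounded $\Phi$,*
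$$n^{1/2}\big(\mathbb P_n[\hat W\,\Phi\{\mathbf J(\tau)\}]-\mathbb E\,\Phi\{\mathbf J(\tau)\}\big)$$
*converges to a centered normal distribution, and the nonparametric bootstrap is consistent.*

## 7. Closing Remarks

Under monotone and noninformative confirmation, the number $D$ determines whether a delay model can be dispensed with. Together with $a$, it also determines the attainable accuracy. One use of the weights is to check a trend obtained from a parametric delay model.

The assumptions have content. Assumptions 1 and 2 together require that events pending at a prompt transition are then established. They fail if claims undecided at death are always rejected, as in the data application of BFS. Assumption 2 can also fail if unrecorded severity affects both reporting and mortality. The constants in Theorem 2 deteriorate when prompt transitions are rare. We have not studied finite-sample performance, adaptation to $a$, or a limit distribution for $\hat\theta_f$.

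# Supplementary Material

## A. Identification

**Proof of Theorem 1(i).** Let $p(t;\mathbf J)$ be the probability of a prompt transition in $(t,\eta]$ when the history at time $t$ is $\mathbf J$. Assumption 2 gives $\mathbb P(L>t\mid\mathcal G_t)=p\{t;\mathbf J(t)\}$. The event $\{M(t)=m\}$ is in $\mathcal G_t$, and $\mathbf J_m$ is $\mathcal G_t$-measurable on it. Therefore
$$\big|\mathbb P\{L>t\mid\mathbf J_m,M(t)=m\}-p(t;\mathbf J_m)\big|\le\mathbb P\{N(t)>m\mid\mathbf J_m,M(t)=m\}.$$
If event $m$ is delayed, $|p(t;\mathbf J_m)-p(\mathbf J_m)|$ is at most the probability of an event in $(T_m,t]$. Assumption 3 now gives (1).

Since the hazards are positive and bounded, $p(\mathbf J_m)>0$ exactly when $d(Y_m)<\infty$. Conditioning the $m$th term on $\mathbf J_m$ gives (2).

For fixed $t$, the probability in (1) is determined by the distribution of $\mathbf Z$ up to null sets of $\mathbb P\{\mathbf J_m\in\cdot\,,M(t)=m\}$. On permitted histories ending in a delayed transition before $t$, these are the Lebesgue null sets, by Assumptions 2 and 3. Taking the limit along rational $t$ shows that $p$ is identified almost everywhere. The sum in (2) involves only observed events, so $\theta_f$ is identified. ∎

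**Proof of Theorem 1(ii).** Now $p>0$ everywhere. Thus (2) identifies the distribution of every $\mathbf J_m$, and with it the hazards and the function $p(t;\mathbf J)$.

A nonabsorbing state $j$ has $d(j)\le D+1$, so $p\{t;\mathbf J(t)\}>0$ in such a state for $t<\eta$. For $A\in\mathcal G_t$ on which the state at $t$ is nonabsorbing,
$$\mathbb P(A)=\mathbb E\big[1_A1\{L>t\}/p\{t;\mathbf J(t)\}\big],$$
and the right side is identified. An absorbing state has $d=\infty$, so it can only be entered promptly. Subjects absorbed by time $t$ are therefore fully observed. Hence $\mathbb P$ is identified on $\mathcal G_t$ for each $t<\eta$. ∎

**Proof of Theorem 1(iii).** Call $\mathbf J_m$ *eligible* if $Y_m=j$ and it contains no $(j,k)$ transition. Let $S(t;\mathbf J_m)$ be the conditional probability of no event in $(T_m,t]$. Choose $\delta>0$ with $2\delta\eta\le\inf S$.

Draw events and confirmations from the given distribution. If the final history $\mathbf J(\eta)=\mathbf J_m$ is eligible, use independent randomization to append a $(j,k)$ transition, at a time with subdensity $\delta/S(\eta;\mathbf J_m)$ on $(T_m,\eta]$. Continue from there with the original hazards. Let $\mathbf J'$ be the resulting history.

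All appended transitions are delayed, because $d(k)=\infty$. Give them confirmation time $\infty$. Then Assumption 1 holds, and $M$ and $\mathbf Z$ are unchanged. No event is removed, and with positive probability a $(j,k)$ transition is added before any given $t>0$.

*Assumption 2.* The history $\mathbf J'(\eta)$ is generated from $\mathbf J(\eta)$ alone, so it is independent of $\mathcal G_t$ given $\mathbf J(t)$. Its conditional distribution given $\mathcal G_t$ and $\mathbf J'(t)$ thus depends only on $\mathbf J(t)$ and $\mathbf J'(t)$.

If $\mathbf J'(t)$ contains no $(j,k)$ transition, then $\mathbf J(t)=\mathbf J'(t)$. If it contains one, whether original or appended, the future follows the original hazards from $\mathbf J'(t)$. In both cases the conditional distribution depends only on $\mathbf J'(t)$. At an eligible history the new hazards are
$$\mu'_{ji}(t;\mathbf J_m)=\frac{S(t;\mathbf J_m)\,\mu_{ji}(t;\mathbf J_m)+\delta1\{i=k\}}{S(t;\mathbf J_m)-\delta(t-T_m)},$$
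and elsewhere they are unchanged. They are bounded away from zero and infinity.

*Assumption 3.* The distributions of $\mathbf J_m$ and $\mathbf J'_m$ are equivalent, and $\mathbf J_m=\mathbf J'_m$ on $\{M(t)=m\}$. So positivity is preserved. The conditional probability of a further event by time $t$ increases by at most $\delta(t-T_m)/\inf S$, so the limit remains zero. ∎

## B. Upper Bound

We prove Theorem 2(i). Positive constants $c,C$ depend only on the class $\mathcal P$ and on fixed exponents. All $O_P$ statements are uniform over $\mathcal P$ and $|f|\le1$, and $n$ is large. Write $\mathcal N=N(1)$ and $\mathbb D_n=\mathbb P_n-\mathbb E$.

### B.1. Preliminary bounds

The event times can be obtained by thinning a Poisson process of rate $J\Lambda$. Let $\Pi$ be its number of points in $(0,1]$. For intervals $I_1,\dots,I_i$, the multivariate Mecke formula (Last and Penrose, 2017, Theorem 4.4) gives
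$$\mathbb E[\mathcal N^q;\text{ there are distinct events in }I_1,\dots,I_i]\le(J\Lambda)^i\,\mathbb E(\Pi+i)^q\prod_{r\le i}|I_r|\le C\prod_{r\le i}|I_r|.\tag{5}$$
By Assumption 4(ii) and $a\ge1$,
$$\mathbb P\{M\text{ jumps unprompted in }(s,t]\text{ to some }m\text{ with }T_m\ge s\mid\mathbf J(1)\}\le\Lambda\mathcal N(t-s)^a.\tag{6}$$

Let $p_k(t,s)$ be the probability of a prompt transition in $(t,1]$ for a subject who, at time $t$, has been in state $k$ since $s$. For $k\in\mathcal S$ and $s,s'\le t<1$,
$$p_k(t,s)\ge c(1-t)^D,\qquad|\log p_k(t,s)-\log p_k(t,s')|\le C|s-s'|.\tag{7}$$
The first bound comes from following a shortest path. For the second, condition on the next event:
$$p_k(t,s)=\sum_j\int_t^1\exp\Big\{-\int_t^v\sum_i\mu_{ki}(x,s)\,dx\Big\}\mu_{kj}(v,s)\,\tilde p_j(v)\,dv .$$
Here $\tilde p_j(v)$ is one if $(k,j)$ is prompt and $p_j(v,v)$ otherwise. It does not depend on $s$, and the logarithms of the other factors are Lipschitz in $s$.

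For a cell $\beta$ with state $k$, put
$$\gamma_\beta=1/p_k(t_\beta,s_\beta),\qquad W_\beta=\gamma_\beta\Delta_\beta,\qquad e_\beta=\hat\gamma_\beta/\gamma_\beta-1.$$
Suppose $X$ is $\mathcal G_{t_\beta}$-measurable and vanishes unless $\beta$ contains an isolated event. Conditioning on $\mathcal G_{t_\beta}$ and using (7) gives
$$|\mathbb EX(W_\beta-1)|\le Ch_\beta\,\mathbb E|X|,\qquad\mathbb EX^2W_\beta^2\le Cu_\beta^{-D}\,\mathbb EX^2.\tag{8}$$
This applies to $F_\beta$, to $Q_{\alpha\beta}$, and to their linear combinations. Note also that a subject has at most one isolated event in each block.

Let $\chi_m$ indicate that event $m$ is attached to a cell and is confirmed by its own review date. Let $u_{(m)}$ be the length of its block. If $m$ is attached to a cell, no prompt transition occurs between $T_m$ and its review date. So (6) gives
$$\mathbb E\{\chi_m\mid\mathbf J(1)\}\le C\mathcal Nu_{(m)}^a.\tag{9}$$
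Together with (5), this yields, for $q=1,2$ and $\beta\ne\alpha$,
$$\mathbb E|F_\beta|^q\le Ch_\beta,\qquad\mathbb EQ_\alpha^q\le Ch_\alpha u_\alpha^a,\qquad\mathbb EQ_{\alpha\beta}^q\le Ch_\alpha u_\alpha^ah_\beta.\tag{10}$$
Finally,
$$\mathbb EQ_{\alpha\alpha}\ge ch_\alpha u_\alpha^a.\tag{11}$$
Indeed, by Assumption 4(iii), the first event lies in $\alpha$ and is isolated with probability at least $ch_\alpha$. It is then the only pending event, and at least $u_\alpha/2$ units of time remain until its review date.

### B.2. The early weights

In Sections B.2 and B.3, cells and blocks are early unless stated otherwise. Then $h_\alpha\le b$ and $\sum_\alpha h_\alpha\le J$.

The numbers $x_l=u_l/b$ form a geometric sequence in $[1,1/b]$, and block $l$ has between $x_l^{9/4}$ and $2x_l^{9/4}$ bins. Summing geometric series, and using $a,D\ge1$, gives
$$\sum_\alpha u_\alpha^{-q}\le Cb^{-q-5/4}\ \ (q\ge1),\qquad\sum_\alpha u_\alpha^{-a-D}\le Cb^{-a-D-1/4},$$
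$$\sum_\alpha h_\alpha^{-1}u_\alpha^{-a-D}\le Cb^{-a-D-5/2},\qquad\sum_\alpha h_\alpha^2\le Cb^2.\tag{12}$$
Recall that $n^{-1}=b^{D+a+3}$.

Use the norm $\|z\|^2=\sum_\alpha h_\alpha z_\alpha^2$. By the Cauchy–Schwarz inequality, the operator norm of a matrix $X$ satisfies
$$\|X\|^2\le\sum_{\alpha,\beta}(h_\alpha/h_\beta)X_{\alpha\beta}^2.\tag{13}$$
Put $A_{\alpha\beta}=\mathbb EQ_{\alpha\beta}W_\beta$. Let $K$ have entries $A_{\alpha\beta}/A_{\alpha\alpha}$ off the diagonal and zeros on it. By (8), (10) and (11),
$$A_{\alpha\alpha}\ge ch_\alpha u_\alpha^a,\qquad0\le K_{\alpha\beta}\le Ch_\beta1\{s_\beta\ge s_\alpha\}.$$

**Lemma 1.** *The matrix $I+K$ is invertible, $|\{(I+K)^{-1}-I\}_{\alpha\beta}|\le Ch_\beta$, and $\|(I+K)^{-1}\|\le C$.*

*Proof.* Comparing a sum with an integral, for a large fixed $x$ we have
$$\sum_\beta K_{\alpha\beta}\,e^{-x(s_\beta-s_\alpha)}\le C(b+x^{-1})\le1/2.$$
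These weighted row sums are submultiplicative, so the ordinary row sums of $K^i$ are at most $e^x2^{-i}$. Hence $(K^{i+1})_{\alpha\beta}\le C2^{-i}h_\beta$ for $i\ge0$. The Neumann series gives the first two claims, and (13) gives the third. ∎

**Lemma 2.** *With probability tending to one, (3) has a unique solution, and $\|e\|=O_P(b^{7/8})$.*

*Proof.* Dividing row $\alpha$ by $A_{\alpha\alpha}$ turns (3) into $(I+K+\Xi)e=\zeta$, where
$$\Xi_{\alpha\beta}=\frac{\mathbb D_n(Q_{\alpha\beta}W_\beta)}{A_{\alpha\alpha}},\qquad\zeta_\alpha=\frac{\mathbb P_n(Q_\alpha-\sum_\beta Q_{\alpha\beta}W_\beta)}{A_{\alpha\alpha}}.$$
By (8), (10), (12) and (13),
$$\mathbb E\|\Xi\|^2\le\frac Cn\Big(\sum_\alpha h_\alpha^{-1}u_\alpha^{-a-D}+\sum_\alpha u_\alpha^{-a}\sum_\beta u_\beta^{-D}\Big)\le Cb^{1/2}.$$
By Lemma 1, $I+K+\Xi$ therefore has an inverse of norm at most $C$ with probability tending to one.

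The bins that are not early have total length below $2b$. So (8) and (10) give $|\mathbb E\zeta_\alpha|\le Cb$. Within a block, at most one term $Q_{\alpha\beta}W_\beta$ is nonzero. Minkowski's inequality across blocks then gives
$$\mathbb E\Big(\sum_\beta Q_{\alpha\beta}W_\beta\Big)^2\le C\,\mathbb EQ_\alpha^2\Big(\sum_lu_l^{-D/2}\Big)^2\le Ch_\alpha u_\alpha^ab^{-D}.$$
Consequently
$$\mathbb E\|\zeta\|^2\le Cb^2+Cn^{-1}b^{-D}\sum_\alpha u_\alpha^{-a}\le Cb^{7/4}.\qquad∎$$

### B.3. The early part of the estimator

The errors in the weights largely cancel in $\hat\theta_f$. We show this through an adjoint equation, a standard device for linear functionals in conditional moment models (Ai and Chen, 2003).

Let $v_\beta=\mathbb EF_\beta W_\beta$, so that $|v_\beta|\le Ch_\beta$. Put $y^\top=v^\top(I+K)^{-1}$ and $\lambda_\alpha=y_\alpha/A_{\alpha\alpha}$. Lemma 1 gives $|y_\alpha|\le Ch_\alpha$, and hence $|\lambda_\alpha|\le Cu_\alpha^{-a}$. Define
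$$\tilde F_\beta=F_\beta-\sum_\alpha\lambda_\alpha Q_{\alpha\beta},\qquad U=\sum_\alpha\lambda_\alpha Q_\alpha.$$
By construction, $\mathbb E\tilde F_\beta W_\beta=0$. Moreover,
$$|\tilde F_\beta|\le\sum_{m\text{ attached to }\beta}\big(1+Cu_{(m)}^{-a}\chi_m\big),$$
and $u_{(m)}\ge u_\beta$ in this sum. Likewise $|U|\le C\sum_mu_{(m)}^{-a}\chi_m$, summed over events in early blocks. The Cauchy–Schwarz inequality, (9) and (5) now give
$$\mathbb E|\tilde F_\beta|\le Ch_\beta,\qquad\mathbb E\tilde F_\beta^2\le Ch_\beta u_\beta^{-a},\qquad\mathbb EU^2\le Cb^{-a}.\tag{14}$$

Multiply (3) by $\lambda_\alpha$ and sum over $\alpha$. This yields the exact decomposition
$$\begin{aligned}\sum_\beta\{\hat\gamma_\beta\mathbb P_n(\Delta_\beta F_\beta)-\mathbb EF_\beta\}={}&\mathbb D_nU+\sum_\beta\mathbb D_n(\tilde F_\beta W_\beta)+\sum_\beta e_\beta\mathbb D_n(\tilde F_\beta W_\beta)\\&-\sum_\beta\mathbb E\tilde F_\beta+\sum_\alpha\lambda_\alpha\sum_{\beta\text{ not early}}\mathbb EQ_{\alpha\beta}.\end{aligned}$$
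We show that each of the five terms is $O_P(b^2)$.

1. The first has standard deviation at most $C(b^{-a}/n)^{1/2}=Cb^{(D+3)/2}\le Cb^2$.

2. By (8), (14) and Minkowski's inequality across blocks, the second has standard deviation at most $Cn^{-1/2}\sum_lu_l^{(1-a-D)/2}\le Cb^2$.

3. The third is at most $\|e\|\,[\sum_\beta h_\beta^{-1}\{\mathbb D_n(\tilde F_\beta W_\beta)\}^2]^{1/2}$ in absolute value. The bracket has mean at most $Cn^{-1}\sum_\beta u_\beta^{-a-D}\le Cb^{11/4}$. By Lemma 2, the term is $O_P(b^{7/8+11/8})=O_P(b^{9/4})$.

4. We have $|\mathbb E\tilde F_\beta|=|\mathbb E\tilde F_\beta(1-W_\beta)|\le Ch_\beta^2$. By (12), the fourth term is $O(b^2)$.

5. The successor of a delayed event that is not isolated lies in the same block or the next. So if an early event is attached to a cell that is not early, there are events in both the last early block and the block after it. Each has length at most $2b$. By (9) and (5), the fifth term is $O(b^2)$.

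### B.4. The remaining cells

Fix a late cell and drop the index $\beta$. We have
$$u<b<w\le n^{-1/\{(D+1)(a+3)\}}.$$
Arguing as for (11), with the first event in $(t-w,t-w/2]$, gives $\mathbb EG\ge cw^{1+a}$.

If $G=1$ and $N(t)>M(t)$, there are two events in $(t-w,t]$, and $M$ has jumped unprompted to one of them. By (5) and (6), this has probability at most $Cw^{2+a}$. Together with (7), we obtain
$$\gamma\,\mathbb EG'=\{1+O(w)\}\,\mathbb EG,\qquad n\mathbb EG\ge n\mathbb EG'\ge cnu^Dw^{1+a}=cw^{-2}.$$

Thus $\xi=\mathbb D_nG/\mathbb EG$ and $\xi'=\mathbb D_nG'/\mathbb EG'$ have second moments at most $Cw^2$. There are $O(\log n)$ late cells, so with probability tending to one $|\xi'|\le1/2$ in all of them. On that event, $|e|\le C(w+|\xi|+|\xi'|)$. Now write
$$\hat\gamma\,\mathbb P_n(\Delta F)-\mathbb EF=e\,\mathbb P_n(FW)+\mathbb D_n(FW)+\mathbb EF(W-1).$$
By (8), (10) and the Cauchy–Schwarz inequality, the expected absolute value on that event is at most
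$$C\{uw+(u^{1-D}/n)^{1/2}\}.$$

We sum this bound over the late blocks, writing $\varepsilon_n=n^{-1/(D+1)}$.

- The terms $(u^{1-D}/n)^{1/2}$ sum to $O(n^{-1/2}\log n)=o(b^2)$ if $D=1$, and to $O(\varepsilon_n)$ if $D\ge2$.
- We have $uw=b^2(u/b)^{1-D/(a+3)}$. These terms sum to $O(b^2)$ if $D<a+3$. Otherwise each is at most $\varepsilon_nn^{-1/\{(D+1)(a+3)\}}$, and their sum is $o(\varepsilon_n)$.

Finally, cells that are neither early nor late contribute at most $\sum\mathbb E|F_\beta|\le C\varepsilon_n$ to $\theta_f$. The total error is $O_P(b^2+\varepsilon_n)=O_P(r_n)$. ∎

## C. Lower Bound

We prove Theorem 2(ii) by Le Cam's two-point method (Tsybakov, 2009, Chapter 2). Suppose two sample distributions are within total variation distance $1/2$ and their values of $\theta$ differ by $2x$. Then every estimator errs by at least $x$ with probability at least $1/4$ under one of them.

### C.1. Two distributions

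Under $\mathbb P^0$, all permitted hazards equal one. Write $\phi^0_{ij}(t\mid s)=e^{-\nu_i(t-s)}$ for the density of the next transition after entering $i$ at time $s$, where $\nu_i$ is the number of exits from $i$.

Only the oldest pending event can be confirmed unprompted, and this happens with intensity $(t-T_m)^{a-1}$. Unless a prompt transition intervenes, $R_m$ then has conditional distribution function
$$H_m(r)=1-\exp\Big\{-\int_{T_m\vee R_{m-1}}^r(x-T_m)^{a-1}dx\Big\},\qquad R_0=0.$$

Fix a small $\delta>0$ and let $\varepsilon\le1/2$. Call $(1-\varepsilon,1]$ the *window*, and call an entry into $k$ during the window *marked*. On $[0,1]$ we have $H_m\le1-e^{-1}$, and $H_m\le\varepsilon^a$ for events in the window. We use two perturbations:
$$\iota=0:\quad\psi(t)=\delta1\{t>1-\varepsilon\};\qquad\qquad\iota=1:\quad\psi(t)=\delta(t-1+\varepsilon)_+.$$
Put $g(k,t)=1+\psi(t)$ and $g(j,t)=1$ for $j\ne k$, and write $g_m=g(Y_m,T_m)$. Define $\mathbb P^1$ by the transition densities
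$$\phi^1_{ij}(t\mid s)=\phi^0_{ij}(t\mid s)\,g(j,t)/g(i,s)^\iota$$
and by replacing $H_m$ with $H_m/g_m$.

*Both distributions belong to $\mathcal P$.* The difference $\phi^1-\phi^0$ is $O(\delta)$ and has Lipschitz constant $O(\delta)$ in $s$, uniformly in $\varepsilon$. The same then holds for the difference between the survival functions $1-\sum_j\int_s^t\phi_{ij}(v\mid s)\,dv$, which are bounded away from zero. So the hazards under $\mathbb P^1$ are $1+O(\delta)$, with Lipschitz constant $O(\delta)$. The confirmation intensity is multiplied by $(1-H_m)/(g_m-H_m)=1+O(\delta)$. Since $\Lambda>1$, a small fixed $\delta$ suffices.

*The estimands are separated.* The density of $\mathbf J_m$ is multiplied by $\prod_{i\le m}g_i$ if $\iota=0$, and by $g_m$ if $\iota=1$. These factors are at least one. Keeping only the gain from the first event, and using Assumption 4(iii), gives
$$\theta^1-\theta^0\ge c\int_0^1\psi(t)\,dt\ge c\varepsilon^{1+\iota}.\tag{15}$$

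### C.2. The observed likelihood

Write $M=M(1)$. The following formulas hold for both distributions, with $g\equiv1$ under $\mathbb P^0$. For each pattern of states and of unprompted confirmations, $\mathbf Z$ has Lebesgue density
$$\pi(Y_0)\prod_{m=1}^M\big\{\phi_{Y_{m-1}Y_m}(T_m\mid T_{m-1})\,c_m\big\}\,\kappa.\tag{16}$$
The factor $c_m$ equals

- $1$ if event $m$ is prompt;
- $H_m'(R_m)/g_m$ if it is confirmed unprompted;
- $1-H_m(R_m)/g_m$ if it is confirmed by a later prompt transition.

The factor $\kappa$ is the probability that the continuation from $(T_M,Y_M)$ contains no prompt transition and that its first event, if any, is not confirmed by time 1. To obtain (16), multiply the density of the full event history by the conditional density of the confirmations, and integrate out the events after the $M$th.

Write $p_j(v)=p_j(v,v)$, and let $H^{(v)}$ be the value of $H_{M+1}(1)$ when $T_{M+1}=v$. With $\phi_{ij}=0$ outside $\mathcal E$,
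$$1-\kappa=p_{Y_M}(T_M)+\sum_{j\in\mathcal S}\int_{T_M}^1\phi_{Y_Mj}(v\mid T_M)\frac{H^{(v)}}{g(j,v)}\{1-p_j(v)\}\,dv.\tag{17}$$
Also $\kappa\ge c$, since the continuation may be empty.

We will repeatedly use that a marked event followed by a prompt transition requires at least $D+1$ events in the window. By (5), this has probability at most $C\varepsilon^{D+1}$, from any starting state and time.

### C.3. The term $n^{-1/(D+1)}$

Take $\iota=0$. The probability $p_j(v)$ is the total mass of the paths from $(v,j)$ that end at their first prompt transition. The densities of such a path under the two distributions agree unless it contains a marked event. Hence $\sup|p^1-p^0|\le C\varepsilon^{D+1}$. The factors $g(j,v)$ cancel in (17), so $|\kappa^1-\kappa^0|\le C\varepsilon^{D+1}$.

The remaining factors in (16) have the same product under both distributions, unless a marked event is confirmed by a prompt transition. That also has probability at most $C\varepsilon^{D+1}$. The total variation distance for one subject is therefore at most $C\varepsilon^{D+1}$.

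Choose $\varepsilon$ as a small multiple of $n^{-1/(D+1)}$. The distance for $n$ subjects is then at most $1/2$, and (15) gives the lower bound $cn^{-1/(D+1)}$. This proves the theorem when $D>a+1$.

### C.4. The term $n^{-2/(D+a+3)}$

Let $D\le a+1$ and take $\iota=1$, so that $\psi\le\varepsilon$. Along any path the factors $g$ telescope. A prompt transition never enters $k$, so $p_j^1(v)=p_j^0(v)/g(j,v)$. Substitution in (17) gives
$$g_M(1-\kappa^1)=1-\kappa^0+\int_{T_M}^1\phi^0_{Y_Mk}(v\mid T_M)H^{(v)}p_k^0(v)\Big\{1-\frac1{g(k,v)}\Big\}dv.$$
The integrand vanishes outside the window, and inside it $p_k^0\le C\varepsilon^D$. The integral is thus $O(\varepsilon^{D+a+2})$.

If event $M$ is marked, (17) gives $1-\kappa^0\le C(\varepsilon^D+\varepsilon^{a+1})\le C\varepsilon^D$. Otherwise $g_M=1$. With $B_3$ the event that event $M$ is marked, we conclude that
$$|\log(\kappa^1/\kappa^0)|\le C\varepsilon^{D+1}1_{B_3}+C\varepsilon^{D+a+2}.$$

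In (16), the transition densities contribute the ratio $g_M$. This cancels against $c_M^1/c_M^0$, because a marked last event was confirmed unprompted. A marked event $m<M$ contributes at most $\varepsilon$ to the absolute log-likelihood ratio if it was confirmed unprompted. Otherwise it contributes
$$\log\frac{1-H_m(R_m)/g_m}{1-H_m(R_m)}\le C\varepsilon^{a+1}.$$
Let $B_1$ and $B_2$ be the events that there is a marked $m<M$ of the first and second kind, respectively. The log-likelihood ratio $\ell$ satisfies
$$|\ell|\le C\big(\mathcal N\varepsilon1_{B_1}+\mathcal N\varepsilon^{a+1}1_{B_2}+\varepsilon^{D+1}1_{B_3}+\varepsilon^{D+a+2}\big).$$

Given the event history and the earlier confirmations, an event in the window is confirmed unprompted with probability at most $\varepsilon^a$. On $B_1$, either the successor of the marked event is also confirmed unprompted, or a prompt transition follows. Under both distributions, (5) therefore gives
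$$\mathbb E\mathcal N^21_{B_1}\le C(\varepsilon^{2a+2}+\varepsilon^{D+a+1}),\qquad\mathbb E\mathcal N^21_{B_2}\le C\varepsilon^{D+1},\qquad\mathbb P(B_3)\le C\varepsilon^{a+1}.$$
Since $D\le a+1$, it follows that $\mathbb E^0\ell^2+\mathbb E^1\ell^2\le C\varepsilon^{D+a+3}$.

For $x,y>0$ we have $(\sqrt x-\sqrt y)^2\le(x+y)\log^2(x/y)$. The squared Hellinger distance for one subject is thus at most $C\varepsilon^{D+a+3}$, and the total variation distance for $n$ subjects is at most $(Cn\varepsilon^{D+a+3})^{1/2}$. Choose $\varepsilon$ as a small multiple of $n^{-1/(D+a+3)}$. Then (15) gives the lower bound $cn^{-2/(D+a+3)}$, which completes the proof. ∎

## D. The Markov Case

**Proof of Proposition 1.** For nonabsorbing $k$, let $p_k=\mathbb P\{L>\tau\mid Y_{N(\tau)}=k\}$. This is positive because $d(k)\le D+1$. By Assumption 2 and the Markov property, the population matrix in (4) has entries
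$$p_k\,\mathbb P\{Y_{M(\tau)}=j,\ Y_{N(\tau)}=k\}.$$
Pending events are delayed, and the delayed transitions form no cycle. So the matrix is triangular in a suitable ordering of the states. Its diagonal is positive by assumption.

Absorbing states are entered only promptly, so $Y_{M(\tau)}$ is absorbing exactly when $Y_{N(\tau)}$ is. It follows that $\gamma_k=1/p_k$ is the unique solution of the population version of (4). The corresponding weight has conditional mean one given $\mathcal G_\tau$.

The estimator is therefore a function of finitely many sample means of bounded observed variables. This function is smooth near the population means, where it equals $\mathbb E\,\Phi\{\mathbf J(\tau)\}$. Both claims follow from the central limit theorem, the delta method and their bootstrap versions (van der Vaart, 1998, Theorems 3.1, 23.4 and 23.5). ∎
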